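\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathsf A}
\newcommand{\Y}{\mathsf Y}
\newcommand{\Z}{\mathsf Z}
\newcommand{\EXP}{\mathds E}
\newcommand{\IND}{\mathds 1}
\newcommand{\reals}{\mathds R}
\newcommand{\conj}{\Omega^{\star}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\clip}{clip}

\title{Regularized agent-state-based Q-learning\\ without asymptotic loss in POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning on an agent state that is not an information state need not find the best agent-state-based policy, and its known guarantees contain a loss that persists however long the agent learns. In this paper, we show that policy regularization makes it possible to remove this loss. For entropy or KL regularization with inverse temperature $\beta$, we add clipped eligibility traces to regularized agent-state-based Q-learning and prove a regret bound of $\tilde O\bigl(|\Z||\A|\sqrt{\beta\tau^3e^{\beta\Delta}\,T}\bigr)$ against the regularized average reward of the best stationary agent-state-based policy. Here $\Z$ and $\A$ are the sets of agent states and actions, $\tau\ge1/\beta$ bounds the rewards and the span of that policy's action values, and $\Delta$ measures how far these values are from being a function of the agent state. The bound holds along a single trajectory of an arbitrary environment, without resets, observability or filter stability. A lower bound shows that the exponents of $e^{\beta\Delta}$ and $T$ are both exact. Finally, we determine which strongly convex regularizers permit $\sqrt T$ regret: precisely those whose greedy policies always have full support. For all others, and without regularization, the regret can be $T^{1-o(1)}$ with only $T^{o(1)}$ agent states.
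\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent in a partially observable Markov decision process (POMDP) cannot compute its belief state, because it does not know the model. It therefore acts on an \emph{agent state}, a recursively updated summary of the past such as a stack of recent observations \cite{dong,survey}. An agent state is rarely an information state. The natural goal of learning is then to do as well as the best policy that the agent state can express.

Existing results on agent-state-based Q-learning do not reach this goal. Under a fixed behavior policy, the iterates converge to the solution of an artificial Markov decision process (MDP) that depends on the behavior policy \cite{kara,periodic}. The loss of the resulting policy can be bounded through filter stability \cite{kara} or approximate information states \cite{ais}, but these bounds do not shrink with more data. Dong, Van Roy and Zhou \cite{dong} analyze optimistic Q-learning along a single trajectory of an arbitrary environment. Their regret bound, which is relative to the optimal history-dependent policy, has a term proportional to the horizon $T$ times the \emph{distortion} of the agent state.

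One can avoid a persistent loss by trying candidate policies one at a time \cite{farias,azar}. The cost is polynomial in the number of candidates, and hence exponential in the number of agent states. For the unregularized objective, combination locks show that an exponential cost is unavoidable \cite{krishnamurthy}.

Most practical algorithms regularize the policy \cite{geist}. Sinha, Geist and Mahajan \cite{rasql} studied regularized agent-state-based Q-learning (RASQL) and identified its limit. They point out that the limit need not be the optimal agent-state-based solution. A similar gap remains in \cite{velicheti}, where the agent-state update is also optimized. With full observation, KL regularization is known to speed up learning. It gives logarithmic regret in episodic MDPs under realizability and Bellman completeness \cite{zhao}; see \cite{hong} for misspecified function classes and \cite{wang} for greedy sampling in contextual bandits. These results do not say whether regularization helps when the agent state is not Markov.

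In this paper, we show that it does, and we determine by how much.
\begin{enumerate}
\item We give a variant of RASQL with $\tilde O(\sqrt T)$ regret against the best agent-state-based policy (Theorem~\ref{thm:main} and Corollary~\ref{cor:stationary}). The bound is polynomial in the number of agent states and does not involve the number of hidden states. The distortion $\Delta$ enters through a factor $e^{\beta\Delta/2}$, and there is no term linear in $T$. Thus a temperature $1/\beta$ of the order of the distortion gives a fully polynomial bound.
\item We show that the dependence $\sqrt{e^{\beta\Delta}T}$ is optimal up to polynomial factors in the other parameters and logarithms (Theorem~\ref{thm:lower}).
\item We characterize the regularizers for which $\sqrt T$ regret is possible (Theorem~\ref{thm:nonsteep}).
\end{enumerate}
To our knowledge, this is the first $\sqrt T$ regret bound against the best agent-state-based policy that is polynomial in the number of agent states and holds without resets for arbitrary distortion. The results concern the amount of data needed. The algorithm is not computationally efficient.

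The algorithm borrows several known devices: importance-weighted eligibility traces \cite{precup}, truncation of importance weights \cite{munos}, optimistic Q-tables \cite{jin,dong}, the Prod and fixed-share updates \cite{prod,share}, and the choice of a forecast by a balance equation, as in defensive forecasting \cite{vovk}. The new step is to clip the traces from both sides at levels where the regularizer pays for the error of bootstrapping from a non-Markov state.

\textit{Notation:} Random variables are uppercase and their values lowercase, except for the internal variables of the algorithm. $\mathcal P(\A)$ is the set of distributions on $\A$, $\KL$ is the Kullback--Leibler divergence in nats, and $\IND$ is the indicator function. $\clip(x;l,u)$ is the point of $[l,u]$ closest to $x$. The notation $\tilde O$ hides logarithmic factors.

\section{Background}

\subsection{Regularizers and their conjugates}

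Let $\A$ be a finite set with $|\A|\ge2$. A \emph{regularizer} is a continuous, strongly convex function $\Omega\colon\mathcal P(\A)\to\reals$. Adding a constant to $\Omega$ does not change any regret, so we take $\min\Omega=0$ and write $\Omega_{\max}=\max\Omega$. The convex conjugate is
\[
\conj(q)=\max_{p\in\mathcal P(\A)}\bigl\{\langle p,q\rangle-\Omega(p)\bigr\},\qquad q\in\reals^{\A}.
\]
The maximizer is unique, equals $\nabla\conj(q)$, and is Lipschitz in $q$ \cite{geist}. We call it the greedy policy for $q$. It is unchanged when a constant is added to $q$. Our normalization gives $\min_aq(a)\le\conj(q)\le\max_aq(a)$.

\subsection{Steep regularizers}

\begin{definition}
A regularizer is \emph{steep} if $\nabla\conj(q)$ has full support for every $q\in\reals^\A$.
\end{definition}

We use steepness through the inequality
\begin{equation}\label{eq:gap}
\KL\bigl(p\,\|\,\nabla\conj(q)\bigr)\le\beta\bigl[\Omega(p)+\conj(q)-\langle p,q\rangle\bigr]\qquad\text{for all }p\in\mathcal P(\A).
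\end{equation}
The common regularizers behave as follows.
\begin{enumerate}
\item \textbf{KL and entropy regularization.} Let $\Omega(p)=\KL(p\|p_{\rm ref})/\beta$, where $p_{\rm ref}$ has full support. Entropy regularization is the case of uniform $p_{\rm ref}$. The greedy policy is proportional to $p_{\rm ref}(a)e^{\beta q(a)}$, and \eqref{eq:gap} holds with equality for every $q$.
\item \textbf{Quadratic regularization.} Let $\Omega(p)=\|p-p_{\rm ref}\|_2^2$. Actions with sufficiently low values get probability zero, so $\Omega$ is not steep.
\end{enumerate}

\begin{lemma}\label{lem:steep}
If $\Omega$ is steep and $B<\infty$, then for all sufficiently large $\beta$, \eqref{eq:gap} holds for every $q$ with $\max q-\min q\le B$.
\end{lemma}
\begin{proof}
By continuity and compactness, all entries of $\mu=\nabla\conj(q)$ are at least some $m>0$ for $q\in[0,B]^\A$. If $c$ is the modulus of strong convexity, the bracket in \eqref{eq:gap} is at least $\frac c2\|p-\mu\|_2^2$. Also $\KL(p\|\mu)\le\sum_a(p(a)-\mu(a))^2/\mu(a)\le\|p-\mu\|_2^2/m$. So any $\beta\ge2/(cm)$ works.
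\end{proof}

\section{System model and regularized Q-learning with traces}

\subsection{Model}

At time $t$, the agent has seen the history $H_t=(Y_{1:t},A_{1:t-1},R_{1:t-1})$. It draws an action $A_t$ from a distribution $\mu_t\in\mathcal P(\A)$ of its choice. It then receives a reward $R_t$ in a countable subset of $[0,R_{\max}]$ and an observation $Y_{t+1}$ in a finite set $\Y$. The law of $(R_t,Y_{t+1})$ given $(H_t,A_t)$ is unknown and arbitrary. Every finite POMDP is such an environment. The system is never reset. We consider only histories that have positive probability under some policy.

The agent state takes values in a finite set $\Z$ and is computed by known functions as $Z_1=\phi_0(Y_1)$ and $Z_{t+1}=\phi(Z_t,Y_{t+1},A_t)$. A policy $\pi$ maps each history $h$ to a distribution $\pi(h)=\pi(\cdot\mid h)$. It is a \emph{stationary agent-state-based policy} if it depends on $h$ only through the agent state.

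\begin{definition}\label{def:gain}
A policy $\pi$ \emph{attains gain $g$ with span $\tau$ and distortion $\Delta$} if there is a function $Q^\pi(h,a)\in[0,\tau]$ with the following two properties. First, for all $h$ and $a$,
\begin{equation}\label{eq:poisson}
Q^\pi(h,a)+g\le\EXP\bigl[R_t+V^\pi(H_{t+1})\mid H_t=h,\,A_t=a\bigr],
\end{equation}
where $V^\pi(h)=\langle\pi(h),Q^\pi(h,\cdot)\rangle-\Omega(\pi(h))$. Second, $|Q^\pi(h,a)-Q^\pi(h',a)|\le\Delta$ whenever $h$ and $h'$ have the same agent state.
\end{definition}

The second property always holds with $\Delta=\tau$. Taking suprema in \eqref{eq:poisson} shows that $g\le R_{\max}$.

In a finite POMDP with hidden state $S_t$, every stationary agent-state-based policy satisfies Definition~\ref{def:gain} for some finite $\tau$. Indeed, $(S_t,Z_t)$ is a finite Markov chain on the reachable pairs. Let $g$ be the smallest long-run average of $R_t-\Omega(\pi(H_t))$ over starting pairs; for a unichain policy, this is simply its average regularized reward. The bias $u$ of the chain \cite{puterman} satisfies $u(s,z)+g\le\EXP^\pi[R_t-\Omega(\pi(H_t))+u(S_{t+1},Z_{t+1})\mid s,z]$. Hence $Q^\pi(h,a)=\EXP[R_t-g+u(S_{t+1},Z_{t+1})\mid h,a]$, shifted by a constant, satisfies \eqref{eq:poisson}. If the agent state is an information state for $H_t$, the same construction on the chain $Z_t$ gives $\Delta=0$.

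The \emph{regret} of the agent relative to a gain $g$ is
\[
\Reg_n(g)=ng-\sum_{t=1}^n\bigl[R_t-\Omega(\mu_t)\bigr].
\]
The benchmark is thus a reward rate that $\pi$ sustains on its own trajectory.

\subsection{Regularized agent-state-based Q-learning with traces}

RASQL \cite{rasql} updates the visited entry of a Q-table with the temporal difference (TD) error $R_t+\gamma\conj(Q_t(Z_{t+1},\cdot))-Q_t(Z_t,A_t)$. Our variant, which we call T-RASQL, uses an average-reward TD error and distributes it over the table by means of eligibility traces.

The inputs are a finite set $\Pi$ of arbitrary policies, a horizon $T\ge2$, a confidence level $\delta\in(0,1)$, and numbers $\tau\ge R_{\max}$, $\Delta\in[0,\tau]$ and $\beta>0$. We write $j$ for an element of $\Z\times\A$ and set
\begin{gather*}
J=|\Z||\A|,\qquad N=|\Pi|,\qquad W=Je^{1+\beta\Delta},\qquad B=\tau+\frac{2+\ln W}{\beta},\qquad L=\ln\frac{16JNT^4}{\delta},\\
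\ell=\log_2(4T),\qquad \eta=\frac12\sqrt{\frac{\beta L\ell}{BWT}},\qquad \alpha=\frac{\eta}{4\beta L},\qquad D=\frac{2B}{\alpha}.
\end{gather*}
If $\eta>1/(12BW)$, the horizon is too short to learn, and the agent plays $\nabla\conj(0)$ throughout. Otherwise it performs a sequence of runs.

\textbf{A run with target $\lambda$.} We count time from the start of the run. The run keeps a table $Q_t(j)$, a distribution $w_t(j,\cdot)$ on $\Pi$ for each $j$, and traces $x_t(j,\pi)$. Initially $Q_1\equiv\tau+1/\beta$, $w_1\equiv1/N$ and $x_0\equiv0$. At time $t$, the agent selects offsets $d_t\in[0,(\ln W)/\beta]^\A$ and sets
\begin{equation}\label{eq:q}
q_t=Q_t(Z_t,\cdot)-d_t,\qquad \mu_t=\nabla\conj(q_t),\qquad v_t=\conj(q_t).
\end{equation}
The traces that would result from action $a$ are
\begin{equation}\label{eq:trace}
x_t^a(j,\pi)=\clip\Bigl(x_{t-1}(j,\pi)\frac{\pi(a\mid H_t)}{\mu_t(a)};\ \IND_{\{j=(Z_t,a)\}}\,e^{\beta d_t(a)-1-\beta\Delta},\ e^{\beta d_t(a)}\Bigr).
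\end{equation}
The offsets are selected so that the total weighted trace is the same for every action:
\begin{equation}\label{eq:balance}
\sum_j\sum_{\pi\in\Pi}w_t(j,\pi)\,x_t^a(j,\pi)=J\qquad\text{for all }a\in\A.
\end{equation}
If some entry of $Q_t$ is negative, the run \emph{fails} and ends without acting. Otherwise the agent draws $A_t\sim\mu_t$ and sets $x_t=x_t^{A_t}$. With
\[
e_t(j)=\sum_{\pi\in\Pi}w_t(j,\pi)x_t(j,\pi),\qquad \xi_t=R_t-\lambda+v_{t+1}-q_t(A_t),
\]
the updates are
\begin{align}
Q_{t+1}(j)&=\min\bigl\{\tau+1/\beta,\ Q_t(j)+\alpha\,e_t(j)\,\xi_t\bigr\},\label{eq:Q}\\
w_{t+1}(j,\pi)&=\Bigl(1-\frac1T\Bigr)w_t(j,\pi)\,\frac{1+\eta\,x_t(j,\pi)\,\xi_t}{1+\eta\,e_t(j)\,\xi_t}+\frac1{NT}.\label{eq:w}
\end{align}
Since $\xi_{t-1}$ contains $v_t$, both $Q_t$ and $w_t$ depend on $v_t$. So at time $t$ the agent solves $|\A|+1$ equations for $(d_t,v_t)$, using only $H_t$. Appendix~\ref{app:main} shows that a solution exists, and any solution may be used.

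\textbf{The choice of targets.} The agent plays $\nabla\conj(0)$ for the first $\lceil D/B\rceil$ steps and sets $\Lambda=\tau$. It then repeats the following until time $T$. If $n$ steps have been played in total, it performs a run with target $\lambda=\Lambda-D/n$ for at most $n$ steps. If the run fails, it replaces $\Lambda$ by $\lambda$.

\section{Main result}

We need one assumption on the regularizer and one on the policy used for comparison.

\begin{assumption}\label{ass:reg}
Inequality \eqref{eq:gap} holds for every $q$ with $\max q-\min q\le B$.
\end{assumption}

\begin{assumption}\label{ass:policy}
Some policy in $\Pi$ attains gain $g$ with span $\tau$ and distortion $\Delta$.
\end{assumption}

For KL and entropy regularization, Assumption~\ref{ass:reg} holds with $\beta$ equal to the inverse temperature. Since $B$ decreases with $\beta$, Lemma~\ref{lem:steep} shows that it holds for any steep regularizer once $\beta$ is large enough. Assumption~\ref{ass:policy} concerns a single policy. The agent knows neither this policy nor $g$, and nothing is assumed about the other members of $\Pi$.

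The idea of the analysis is as follows. RASQL bootstraps from its table at every step, and each bootstrap can be wrong by $\Delta$. T-RASQL in effect bootstraps only when a trace is clipped. The two clipping levels in \eqref{eq:trace} differ by a factor $e^{1+\beta\Delta}$. To move from one to the other, a policy must accumulate a log-likelihood ratio of $1+\beta\Delta$ against the behavior policy. By \eqref{eq:gap}, the regularizer charges $\Delta+1/\beta$ for this on average, which covers the bootstrap error. As a result, the table stays optimistic without an added bonus whenever the target is slightly below $g$. On the other hand, \eqref{eq:balance} makes the sum of the table entries fall whenever the agent earns less than the target. The total shortfall in a run is therefore bounded.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:reg} and~\ref{ass:policy}, with probability at least $1-\delta$, T-RASQL satisfies
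\[
\max_{n\le T}\Reg_n(g)\le61\sqrt{\beta B^3\,|\Z||\A|\,e^{1+\beta\Delta}\;T\,\ln\Bigl(\frac{16|\Z||\A||\Pi|T^4}{\delta}\Bigr)\log_2(4T)}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $T\ge|\A|$, let $\Pi_T$ be the set of stationary agent-state-based policies whose probabilities are multiples of $1/T$.

\begin{corollary}\label{cor:stationary}
Suppose that some stationary agent-state-based policy, possibly stochastic, attains gain $g$ with span $\tau$ and distortion $\Delta$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For KL or entropy regularization with $\beta\tau\ge1$, T-RASQL with $\Pi=\Pi_T$ satisfies
\[
\max_{n\le T}\Reg_n(g)\le\tilde O\Bigl(|\Z||\A|\sqrt{\beta\tau^3e^{\beta\Delta}\,T}\Bigr)+|\A|(\tau+\Omega_{\max}).
\]
\item[(b)] For any steep regularizer, T-RASQL with $\Pi=\Pi_T$, a table indexed by actions only, and $\Delta=\tau$ satisfies
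\[
\max_{n\le T}\Reg_n(g)\le C\sqrt{|\Z|T}\,\ln(T/\delta),
\]
where $C$ and the input $\beta$ depend only on $\Omega$, $|\A|$ and $\tau$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}
The discounted criterion of \cite{rasql} corresponds to an environment that restarts with probability $1-\gamma$ after each step and signals the restart, so that the agent state restarts too. The discounted regularized action values of $\pi$ then satisfy \eqref{eq:poisson} with equality, where $g$ is $1-\gamma$ times the discounted regularized performance of $\pi$. One can take $\tau=(R_{\max}+\Omega_{\max})/(1-\gamma)$. For a given distortion, Corollary~\ref{cor:stationary}(a) is therefore polynomial in $1/(1-\gamma)$.
\end{remark}

\section{Periodic policies and unknown agent states}

Periodic agent-state-based policies can outperform stationary ones \cite{periodic}. A policy of period $P$ is stationary for the agent state $(Z_t,\,t\bmod P)$. So Corollary~\ref{cor:stationary} covers it, with $|\Z|$ replaced by $P|\Z|$.

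The policies in $\Pi$ need not share an agent state. This allows us to drop the knowledge of $\phi$, $\tau$, $\Delta$ and $T$. By a \emph{finite-state controller} we mean a stationary agent-state-based policy for some finite agent state.

\begin{corollary}\label{cor:free}
For every steep regularizer there is an algorithm, depending only on $\Omega$, $\A$, $\Y$ and $R_{\max}$, with the following property. In any environment, if a finite-state controller attains gain $g$ with some finite span, then almost surely
\[
\limsup_{n\to\infty}\frac{\Reg_n(g)}{\sqrt n\,\ln^2n}<\infty .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

In a finite POMDP, this applies to the average regularized reward of every unichain finite-state controller.

\section{Examples and lower bounds}

We now give two families of finite POMDPs that show the limits of any learning algorithm. In both, the agent state is the current observation.

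\subsection{The dependence on the distortion}

In the first example, the agent repeatedly enters a binary password. The correct password slightly raises the mean of a long sequence of noisy rewards.

\begin{theorem}\label{thm:lower}
Consider entropy regularization with $|\A|=2$, $R_{\max}=1$ and $\beta\Delta\ge5$. For all sufficiently large $T$ and every algorithm, there is a finite POMDP with $|\Z|\le2\beta\Delta$ in which a stationary agent-state-based policy attains a gain $g$ with span $2\Delta$ and distortion $\Delta$, and
\[
\EXP[\Reg_T(g)]\ge\frac{\sqrt{e^{\beta\Delta}\,T}}{50(\beta\Delta)^2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Regularizers that are not steep}

If a greedy policy can exclude an action, then the rewards can be tuned so that occasional use of that action is almost free. The times at which it is used can then encode a long password.

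\begin{theorem}\label{thm:nonsteep}
Let $\Omega$ be a regularizer that is not steep, or let $\Omega\equiv0$. There is a constant $\tau_0\ge0$ such that the following holds for all $\Delta>0$, all $c>0$ and all sufficiently large $T$. For every algorithm, there is a finite POMDP with rewards in $[0,\tau_0+\Delta]$ and $|\Z|\le T^c$ in which a stationary agent-state-based policy attains a gain $g$ with span $\tau_0+\Delta$ and distortion $\Delta$, and
\[
\EXP[\Reg_T(g)]\ge T^{1-c}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nonsteep}.
\end{proof}

Corollary~\ref{cor:stationary}(b) and Theorem~\ref{thm:nonsteep} together give a dichotomy.
\begin{itemize}
\item If $\Omega$ is steep, regret $\tilde O(\sqrt{|\Z|T})$ is achievable for every fixed bound $\tau$ on the rewards and the span.
\item If $\Omega$ is not steep, then for every $\tau>\tau_0$ no bound of the form $\operatorname{poly}(|\Z|)\,T^{1-c}$ with $c>0$ is achievable, however small the distortion $\Delta>0$ is.
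\end{itemize}

\section{Conclusions}

We have shown that a steep regularizer allows an agent to match the best agent-state-based policy at rate $\sqrt T$ along a single trajectory of an arbitrary environment, and that no other strongly convex regularizer does so for all reward scales. For entropy regularization, the price of a non-Markov agent state is a factor $e^{\beta\Delta/2}$ in the regret, up to polynomial terms.

The results have three limitations. First, T-RASQL stores a trace for every policy in $\Pi$ and solves a fixed-point problem at each step, so its computational cost for $\Pi_T$ is exponential in $|\Z||\A|$. Second, it matches the performance of the best agent-state-based policy without identifying that policy, since its behavior depends on the traces. Third, we have not determined the optimal polynomial factors in $|\Z|$, $|\A|$, $\tau$ and $\beta$.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

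The claimed bound is $61\sqrt{\beta B^3WTL\ell}$. If $\eta>1/(12BW)$, then $T<36\beta BWL\ell$ and the bound exceeds $BT$. In that case the agent plays the minimizer of $\Omega$, so its regret is at most $\tau T\le BT$. From now on we assume
\begin{equation}\label{eq:eta}
\eta\le\frac1{12BW}.
\end{equation}
Since $\beta B\ge2$, this also gives $\alpha\le1$. Put
\[
\sigma=\frac1{4\beta},\qquad \varepsilon=56\eta B^2W,\qquad I=\Bigl[-\frac{1+\ln W}{\beta},\ \tau+\frac1\beta\Bigr].
\]
Then $\alpha=\sigma\eta/L$. The interval $I$ has length $B$ and contains $[0,\tau]$. We will use the inequality
\begin{equation}\label{eq:log}
z-z^2\le\ln(1+z)\le z\qquad\text{for }|z|\le1/2.
\end{equation}

\subsection{The algorithm is well defined}

\begin{lemma}\label{lem:exist}
Consider a run with $\lambda\in[-2B,\tau]$ that has not failed before time $t$. Then \eqref{eq:q}--\eqref{eq:balance} have a solution $(d_t,v_t)$ with $v_t\in I$. For any such solution, $q_t\in I^\A$, $0\le x_t^a\le W$ and $Q_t\ge-\sigma$. If $t\ge2$, then also $|\xi_{t-1}|\le4B$ and $|\alpha e_{t-1}(j)\xi_{t-1}|\le\sigma$ for all $j$.
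\end{lemma}

Solutions are always taken with $v_t\in I$.

\begin{proof}
We use induction on $t$. Take any candidate $(d,v)\in[0,(\ln W)/\beta]^\A\times I$, and compute $\xi_{t-1}$, $Q_t$ and $w_t$ with $v$ in place of $v_t$. (For $t=1$, $Q_1$ and $w_1$ are given.)

Since $v$ and $q_{t-1}(A_{t-1})$ lie in $I$, we have $|\xi_{t-1}|\le4B$. By \eqref{eq:eta}, $|\eta x_{t-1}\xi_{t-1}|\le1/3$, so each $w_t(j,\cdot)$ is a probability vector. By \eqref{eq:balance} at time $t-1$, $e_{t-1}(j)\le J\le W$. Thus $|\alpha e_{t-1}(j)\xi_{t-1}|\le4BW\sigma\eta/L\le\sigma$. As $Q_{t-1}\ge0$, we get $-\sigma\le Q_t\le\tau+1/\beta$. Hence $q=Q_t(Z_t,\cdot)-d$ lies in $I^\A$, and $\conj(q)\in I$. Assumption~\ref{ass:reg} forces $\nabla\conj(q)$ to have full support. So the traces \eqref{eq:trace} are continuous in $(d,v)$, and they lie in $[0,W]$.

Let $F_a(d,v)$ be the left side of \eqref{eq:balance} minus $J$, and let $F_\circ(d,v)=v-\conj(q)$.
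\begin{itemize}
\item If $d(a)=0$, all traces $x_t^a$ are at most $1$, so $F_a\le0$.
\item If $d(a)=(\ln W)/\beta$, the traces $x_t^a(j,\cdot)$ with $j=(Z_t,a)$ are at least $We^{-1-\beta\Delta}=J$, so $F_a\ge0$.
\item $F_\circ\le0$ at the left end of $I$, and $F_\circ\ge0$ at the right end.
\end{itemize}
The Poincar\'e--Miranda theorem \cite{kulpa} states that a continuous map from a box in $\reals^k$ to $\reals^k$ has a zero if, for each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one. It gives the required solution.
\end{proof}

A run with $\lambda\in[-2B,-B]$ has $\xi_t\ge0$ at all times and cannot fail. Also $D/n\le B$ at the start of every run. By induction over the runs, $\Lambda\in(-B,\tau]$ and $\lambda\in[-2B,\tau]$ throughout. So Lemma~\ref{lem:exist} always applies.

\subsection{Every run nearly earns its target}

Define $U_t=R_t+v_t-q_t(A_t)$. Since $v_t=\langle\mu_t,q_t\rangle-\Omega(\mu_t)$,
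\begin{equation}\label{eq:U}
U_t-\bigl[R_t-\Omega(\mu_t)\bigr]=\langle\mu_t,q_t\rangle-q_t(A_t),
\end{equation}
which is a martingale difference.

\begin{lemma}\label{lem:target}
If a run plays at least $m$ steps, then $\sum_{t=1}^mU_t\ge m\lambda-D$.
\end{lemma}
\begin{proof}
The quantities $v_{m+1}$ and $Q_{m+1}$ are defined by Lemma~\ref{lem:exist}, whether or not the run continues. By \eqref{eq:balance}, $\sum_je_t(j)=J$. Summing \eqref{eq:Q} over $j$ and $t$ therefore gives
\[
-J\sigma\le\sum_jQ_{m+1}(j)\le J(\tau+1/\beta)+\alpha J\sum_{t=1}^m\xi_t .
\]
Hence $\sum_t\xi_t\ge-B/\alpha$. Since $\xi_t=U_t-\lambda+v_{t+1}-v_t$, we get $\sum_t(U_t-\lambda)\ge-B/\alpha-B\ge-D$.
\end{proof}

\subsection{A run with a feasible target does not fail}

\begin{lemma}\label{lem:optimism}
Start a run with $\lambda\le g-\varepsilon$ from any history, and impose no limit on its length. The probability that it fails at some time $t\le T+1$ is at most $\delta/(2T)$.
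\end{lemma}

\begin{proof}
Let $\pi$ be the policy of Assumption~\ref{ass:policy}. Let $\bar Q(z,a)$ be the supremum of $Q^\pi(h,a)$ over histories with agent state $z$, or zero if there are none. Then $0\le\bar Q\le\tau$ and
\begin{equation}\label{eq:Qbar}
\bar Q(Z_t,a)-\Delta\le Q^\pi(H_t,a)\le\bar Q(Z_t,a).
\end{equation}
We will show that $Q_t\ge\bar Q+\sigma$ for all $t\le T+1$ with the stated probability.

Fix $j$ and write $x_t=x_t(j,\pi)$. Call a time $t$ \emph{critical} for $j$ if the run has not failed, $Q_t\ge\bar Q+\sigma$ in every entry, and $Q_t(j)<\bar Q(j)+3\sigma$. This event is determined by $H_t$. At a critical time, Lemma~\ref{lem:exist} gives
\begin{equation}\label{eq:critical}
Q_{t+1}\ge\bar Q\qquad\text{and}\qquad Q_{t+1}(j)=Q_t(j)+\alpha e_t(j)\xi_t<\bar Q(j)+1/\beta .
\end{equation}
In particular, the run does not fail at time $t+1$.

\emph{a) A drift inequality.} Let $f(x)=(x\ln x-x)/\beta$, with $f(0)=0$, and define
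\[
\psi_{t,a}(x)=x\bigl[Q^\pi(H_t,a)-q_t(a)\bigr]-f(x),\qquad \Psi_t=\psi_{t,A_t}(x_t),\qquad G_t=\Psi_{t+1}+x_t\xi_t .
\]
We claim that at a critical time,
\begin{equation}\label{eq:drift}
\EXP[G_t\mid H_t,A_t]\ge\Psi_t+(g-\lambda)x_t .
\end{equation}

The function $\psi_{t+1,a}$ is concave. Its maximizer is
\[
x^*=\exp\bigl(\beta[Q^\pi(H_{t+1},a)-q_{t+1}(a)]\bigr)=e^{\beta d_{t+1}(a)}\exp\bigl(\beta[Q^\pi(H_{t+1},a)-Q_{t+1}(Z_{t+1},a)]\bigr).
\]
By \eqref{eq:Qbar} and \eqref{eq:critical}, the last factor is at most $1$, and it is at least $e^{-1-\beta\Delta}$ when $(Z_{t+1},a)=j$. So the clipping interval in \eqref{eq:trace} contains $x^*$. Clipping moves a point towards $x^*$ without passing it, and hence cannot decrease $\psi_{t+1,a}$.

Write $p=\pi(H_{t+1})$ and $\mu=\mu_{t+1}$. Then
\begin{align*}
\EXP[\Psi_{t+1}\mid H_{t+1}]
&\ge\sum_a\mu(a)\,\psi_{t+1,a}\Bigl(x_t\frac{p(a)}{\mu(a)}\Bigr)\\
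&=x_t\Bigl[\langle p,Q^\pi(H_{t+1},\cdot)-q_{t+1}\rangle-\frac1\beta\KL(p\|\mu)\Bigr]-f(x_t)\\
&\ge x_t\bigl[V^\pi(H_{t+1})-v_{t+1}\bigr]-f(x_t),
\end{align*}
where the last step is \eqref{eq:gap}. When we add $x_t\xi_t$, the term $v_{t+1}$ cancels:
\[
\EXP[G_t\mid H_{t+1}]\ge x_t\bigl[R_t+V^\pi(H_{t+1})-\lambda-q_t(A_t)\bigr]-f(x_t).
\]
Conditioning on $(H_t,A_t)$ and applying \eqref{eq:poisson} proves \eqref{eq:drift}.

\emph{b) Concentration.} For $x\le1$ we have $x(1-\ln x)\le2\sqrt x$. For $1\le x\le W$ we have $|x\ln x-x|\le(1+\ln W)x$. So $|f(x)|\le B\sqrt{Wx}$ on $[0,W]$. As $Q^\pi$ and $q_t$ take values in $I$, it follows that
\begin{equation}\label{eq:sizes}
|\Psi_t|\le2B\sqrt{Wx_t},\qquad x_t^2\xi_t^2\le16B^2Wx_t,\qquad G_t^2\le B^2W(8x_{t+1}+32x_t).
\end{equation}
Also $|G_t|\le6BW$, so $|\eta G_t|\le1/2$. Define
\[
M_t=\exp\bigl(\eta[\Psi_t+(g-\lambda)x_t-G_t-\eta G_t^2]\bigr)
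\]
at critical times, and $M_t=1$ at all other times. By \eqref{eq:log}, $e^{-\eta G_t-\eta^2G_t^2}\le1-\eta G_t$. Together with \eqref{eq:drift} and $1-y\le e^{-y}$, this gives $\EXP[M_t\mid H_t,A_t]\le1$. Since $M_t$ is determined by $(H_{t+1},A_{t+1})$, every product $M_s\cdots M_k$ has expectation at most one.

By Markov's inequality and a union bound, the following event $\mathcal E$ has probability at least $1-\delta/(2T)$: for all $j$ and all $1\le s\le k\le T$, $M_s\cdots M_k\le2JT^3/\delta$. Suppose that $\mathcal E$ holds and that all times in $[s,k]$ are critical for $j$. The terms $\Psi_t-\Psi_{t+1}$ telescope, and $|\Psi_t|\le2BW$. Hence
\begin{equation}\label{eq:conc}
\sum_{t=s}^kx_t\xi_t\ge(g-\lambda)\sum_{t=s}^kx_t-4BW-\eta\sum_{t=s}^kG_t^2-\frac1\eta\ln\frac{2JT^3}{\delta}.
\end{equation}

\emph{c) The weights.} By \eqref{eq:w}, $w_s(j,\pi)\ge1/(NT)$. Moreover $w_{k+1}(j,\pi)\le1$ and $(1-1/T)^T\ge1/4$. Iterating \eqref{eq:w} gives
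\[
\prod_{t=s}^k\frac{1+\eta x_t\xi_t}{1+\eta e_t(j)\xi_t}\le4NT .
\]
Taking logarithms and using \eqref{eq:log},
\begin{equation}\label{eq:hedge}
\sum_{t=s}^ke_t(j)\xi_t\ge\sum_{t=s}^kx_t\xi_t-\eta\sum_{t=s}^kx_t^2\xi_t^2-\frac{\ln(4NT)}\eta .
\end{equation}
By \eqref{eq:sizes},
\[
\eta\sum_{t=s}^k\bigl(G_t^2+x_t^2\xi_t^2\bigr)\le\varepsilon\sum_{t=s}^kx_t+8\eta B^2W^2 .
\]
By \eqref{eq:eta}, $4BW+8\eta B^2W^2\le1/(2\eta)$. We substitute \eqref{eq:conc} into \eqref{eq:hedge} and use $g-\lambda\ge\varepsilon$ to obtain
\begin{equation}\label{eq:drop}
\alpha\sum_{t=s}^ke_t(j)\xi_t\ge-\frac\alpha\eta\Bigl(\frac12+\ln\frac{8JNT^4}\delta\Bigr)\ge-\frac{\alpha L}\eta=-\sigma .
\end{equation}

\emph{d) Induction.} We work on $\mathcal E$. Initially $Q_1\ge\bar Q+4\sigma$. Suppose that $Q_t\ge\bar Q+\sigma$ for all $t\le k$, where $k\le T$, and fix $j$.

If $Q_k(j)\ge\bar Q(j)+3\sigma$, then $Q_{k+1}(j)\ge\bar Q(j)+2\sigma$ by Lemma~\ref{lem:exist}. Otherwise, let $[s,k]$ be the longest interval ending at $k$ whose times are all critical for $j$. Then $s\ge2$ and $Q_{s-1}(j)\ge\bar Q(j)+3\sigma$, so $Q_s(j)\ge\bar Q(j)+2\sigma$. By \eqref{eq:critical} and \eqref{eq:drop},
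\[
Q_{k+1}(j)=Q_s(j)+\alpha\sum_{t=s}^ke_t(j)\xi_t\ge\bar Q(j)+\sigma .
\]
Thus $Q_t\ge\bar Q+\sigma>0$ for all $t\le T+1$, and the run does not fail.
\end{proof}

\subsection{Combining the runs}

We now count time from the start of the algorithm. In the initial steps, put $q_t=0$ and $v_t=0$, so that $U_t=R_t\ge0$. After $n$ steps, let $\Gamma=n\Lambda-\sum_{t\le n}U_t$. During the initial steps, $\Gamma\le\lceil D/B\rceil\tau\le2D$.

Consider a run that starts after $n$ steps and has so far played $m\le n$ steps. Recall that $\Lambda-\lambda=D/n$. By Lemma~\ref{lem:target}, there are two cases.
\begin{itemize}
\item As long as $\Lambda$ is unchanged, $\Gamma$ has increased by at most $m(\Lambda-\lambda)+D\le2D$.
\item If the run fails and $\Lambda$ is replaced by $\lambda$, the net increase is at most $(n+m)\lambda-n\Lambda-(m\lambda-D)=0$.
\end{itemize}
Each run that reaches its length limit doubles $n$, so there are at most $\log_2T$ such runs. Counting also the initial steps and the current run, $\Gamma\le2D(\log_2T+2)=2D\ell$ at all times up to $T$.

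Every run plays at least one step, so there are at most $T$ runs. By Lemma~\ref{lem:optimism}, with probability at least $1-\delta/2$ no run with $\lambda\le g-\varepsilon$ fails. Initially $\Lambda=\tau\ge g$, so on this event $\Lambda\ge g-\varepsilon$ throughout. Then, for all $n\le T$,
\[
ng-\sum_{t\le n}U_t\le\varepsilon T+2D\ell=56\eta B^2WT+\frac{16\beta BL\ell}{\eta}=60\sqrt{\beta B^3WTL\ell}.
\]
Given $H_t$, the martingale difference \eqref{eq:U} lies in an interval of length $B$. By the maximal Azuma--Hoeffding inequality, with probability at least $1-\delta/2$ its partial sums up to time $T$ are all at most
\[
B\sqrt{\tfrac12T\ln(2/\delta)}\le\sqrt{\beta B^3WTL\ell}.
\]
Adding the two bounds proves the theorem. \qed

\section{Proofs of Corollaries~\ref{cor:stationary} and~\ref{cor:free}}\label{app:cor}

\subsection{Rounding a policy}

Let $\theta=|\A|/T$ and $p\in\mathcal P(\A)$. Round each entry of $(1-\theta)p$ up to a multiple of $1/T$. The entries then sum to at most one, and we add the remainder to one of them. The result has the form $p'=(1-\theta)p+\theta p''$ with $p''\in\mathcal P(\A)$. By convexity of $\Omega$, for every $q\in[0,\tau]^\A$,
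\[
\langle p',q\rangle-\Omega(p')\ge\langle p,q\rangle-\Omega(p)-\theta(\tau+\Omega_{\max}).
\]
Suppose that a stationary agent-state-based policy $\pi$ attains gain $g$. Its rounded version in $\Pi_T$ then attains gain $g-\theta(\tau+\Omega_{\max})$ with the same function $Q^\pi$, and hence with the same span and distortion. This changes the regret up to time $T$ by at most $|\A|(\tau+\Omega_{\max})$.

\subsection{Proof of Corollary~\ref{cor:stationary}}

We have $\ln|\Pi_T|\le|\Z||\A|\ln(T+1)$. In (a), $B=\tau+\Delta+(3+\ln J)/\beta\le(5+\ln J)\tau$, and Theorem~\ref{thm:main} gives the claim. In (b), we apply Theorem~\ref{thm:main} with a constant agent state for the table, so that $J=|\A|$ and $\Delta=\tau$. By Lemma~\ref{lem:steep}, Assumption~\ref{ass:reg} holds for some $\beta$ that depends only on $\Omega$, $|\A|$ and $\tau$. The constants $B$ and $W$ depend only on these quantities as well, and the claim follows. \qed

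\subsection{Proof of Corollary~\ref{cor:free}}

Up to relabeling, there are finitely many agent states with at most $m$ values. Let $\Pi_{m,T}$ be the union of their sets $\Pi_T$. Apply T-RASQL to $\Pi_{m,T}$ as in Corollary~\ref{cor:stationary}(b), with $\tau=\Delta=R_{\max}+m$, $T=2^k$ and $\delta=2^{-k}$. The bound is at most $C_mk2^{k/2}$, where $C_m$ depends only on $m$, $\Omega$, $\A$, $\Y$ and $R_{\max}$. It holds from any starting history, because Definition~\ref{def:gain} refers to all histories.

Choose $m_k\to\infty$ so slowly that $C_{m_k}\le k$ for large $k$. Use this algorithm with $m=m_k$ in consecutive epochs of length $2^k$, starting from the first $k$ with $2^k\ge|\A|$. A given controller with finite span is covered in all late epochs. By the Borel--Cantelli lemma, almost surely the regret over every initial segment of epoch $k$ is at most $k^22^{k/2}$ for all large $k$. Summing over the epochs proves the claim. \qed

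\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The model}

Let
\[
m=\Bigl\lfloor\frac{\beta\Delta-2}{\ln2}\Bigr\rfloor\ge4,\qquad b=m\ln2+1,\qquad \rho=\frac b\beta,\qquad M=\bigl\lceil6b\rho\sqrt{T/2^m}\bigr\rceil .
\]
We take $T$ large enough that $\rho/M\le1/4$. For a password $\theta\in\{0,1\}^m$, the environment repeats a cycle of $m+M$ steps. In the first $m$ steps, the observations are $1,\dots,m$ and the rewards are $1/2$. In the other $M$ steps, the observation is $0$ and the rewards are independent Bernoulli variables. Their mean is $1/2+\rho/M$ if the first $m$ actions of the cycle spell $\theta$, and $1/2$ otherwise. This is a finite POMDP with $|\Z|=m+1\le2\beta\Delta$.

\subsection{The comparison policy}

Let $\pi$ play $\theta_i$ at observation $i\ge1$, and play uniformly at observation $0$. Put $g=\frac12+\frac1{\beta(m+M)}$. Under $\pi$, the expected sum over a cycle of the regularized reward minus $g$ is $\rho-(m\ln2)/\beta-1/\beta=0$.

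Let $Q^\pi(h,a)$ be the same expected sum over the rest of the current cycle, when $a$ is played now at no regularization cost and $\pi$ is followed afterwards. Then \eqref{eq:poisson} holds with equality. The function $Q^\pi$ is the sum of three terms:
\begin{itemize}
\item the remaining expected reward in excess of $1/2$ per step, which lies in $[0,\rho]$;
\item minus the remaining regularization cost, which lies in $[-(m\ln2)/\beta,0]$ and is determined by the observation;
\item the remaining sum of $\frac12-g$, which lies in $[-1/\beta,0]$.
\end{itemize}
So $Q^\pi+\rho$ takes values in $[0,2\rho]\subset[0,2\Delta]$, and its distortion is at most $\rho+1/\beta\le\Delta$.

\subsection{The regret}

We use the change of measure argument of \cite{auer}. Let $n=\lceil T/(m+M)\rceil$, and let $N_\theta\le n$ be the number of cycles up to time $T$ in which the agent enters $\theta$. Since $\Omega\ge0$,
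\[
\EXP_\theta[\Reg_T(g)]\ge\frac T{\beta(m+M)}-\rho\,\EXP_\theta[N_\theta].
\]
Let $\EXP_0$ refer to the environment in which no password is correct. Some $\theta$ has $\EXP_0[N_\theta]\le n2^{-m}$. The divergence of Bernoulli$(1/2)$ from Bernoulli$(1/2+y)$ is $-\frac12\ln(1-4y^2)\le4y^2$ for $0\le y\le1/4$. By the chain rule, the divergence between the two laws of the history is at most $4n2^{-m}\rho^2/M$. Pinsker's inequality gives
\[
\frac{\EXP_\theta[N_\theta]}n\le2^{-m}+\sqrt{\frac{2n\rho^2}{2^mM}}.
\]
The first term is at most $1/(4b)$ because $m\ge4$. As $T\to\infty$, the second term tends to $1/(\sqrt{18}\,b)<1/(4b)$. So $\rho\,\EXP_\theta[N_\theta]\le n/(2\beta)$ for large $T$, and
\[
\EXP_\theta[\Reg_T(g)]\ge(1-o(1))\frac T{2\beta M}=(1-o(1))\frac{\sqrt{2^mT}}{12b^2},
\]
where the $o(1)$ does not depend on the algorithm. The claim follows from $2^m\ge e^{\beta\Delta-2}/2$, $b\le\beta\Delta$ and $12\sqrt2\,e<50$. \qed

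\section{Proof of Theorem~\ref{thm:nonsteep}}\label{app:nonsteep}

Fix an integer $k>2/c$, and let $\rho=\Delta/2$ and $\nu=\rho/(2k)$.

\subsection{An action that is almost free}

Suppose that $\Omega$ is not steep. Choose $q$ and $a_0$ such that $\nabla\conj(q)$ gives $a_0$ probability zero. Raise $q(a_0)$ to the largest value at which this remains true. Such a value exists because $\nabla\conj$ is continuous and $\Omega$ is bounded. Then shift $q$ so that $\min q=0$, and set
\[
\tau_0=\max q,\qquad g_0=\conj(q),\qquad p_0=\nabla\conj(q).
\]
Let $q'$ be $q$ with its $a_0$ entry increased by $\nu$, and let $p_1=\nabla\conj(q')$. Then $\kappa=p_1(a_0)>0$. Since $p_1$ is optimal for $q'$ and $p_0(a_0)=0$,
\begin{equation}\label{eq:cheap}
g_0\ge\langle p_1,q\rangle-\Omega(p_1)\ge\langle p_0,q'\rangle-\Omega(p_0)-\nu\kappa=g_0-\nu\kappa .
\end{equation}
If $\Omega\equiv0$, take $q=0$ and $g_0=\tau_0=0$. Let $p_1$ be the point mass on an action $a_0$, and $p_0$ the point mass on another action. Then \eqref{eq:cheap} holds with $\kappa=1$.

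\subsection{The model}

Let $M=\lceil T^{2/k}\rceil$ and $\theta\in\{1,\dots,M\}^k$. A cycle has $k$ stages. In stage $i$, the observation runs cyclically through $(i,1),\dots,(i,M)$ until the agent plays $a_0$. The second coordinate at that moment is recorded as the $i$th digit, and the next stage begins. Action $a$ always earns $q(a)$. The step that ends stage $k$ earns an additional prize $\rho$ if the digits spell $\theta$, and a new cycle then starts. The rewards lie in $[0,\tau_0+\Delta]$, and $|\Z|=kM\le T^c$ for large $T$.

\subsection{The comparison policy}

Let $\pi$ play $p_1$ at the observations $(i,\theta_i)$ and $p_0$ elsewhere. From any point of a stage, $\pi$ ends the stage with the correct digit. In expectation, this takes $1/\kappa$ visits to $(i,\theta_i)$ and at most $M/\kappa$ steps. By \eqref{eq:cheap}, its expected regularized reward in a stage, apart from the prize, falls short of $g_0$ per step by at most $\nu$ in total.

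Put $g=g_0+\rho\kappa/(2kM)$. As in Appendix~\ref{app:lower}, let $Q^\pi(h,a)$ be the expected sum of the regularized reward minus $g$ over the rest of the cycle. At the start of a cycle,
\[
V^\pi\ge\rho-k\nu-(g-g_0)\frac{kM}\kappa=0 .
\]
So \eqref{eq:poisson} holds at the last step of a cycle, and it holds with equality at all other steps.

The quantity $Q^\pi(h,a)-q(a)+g$ is the sum of an expected prize in $[0,\rho]$, a shortfall term in $[-\rho/2,0]$, and an expected sum of $g_0-g$ in $[-\rho/2,0]$. It therefore lies in $[-\rho,\rho]$. After a shift of $Q^\pi$, we see that $\pi$ attains gain $g$ with span $\tau_0+\Delta$ and distortion $\Delta$.

\subsection{The regret}

Apart from prizes, any algorithm earns a conditional expected regularized reward of $\langle\mu_t,q\rangle-\Omega(\mu_t)\le g_0$ at each step. Draw $\theta$ uniformly. Until the first prize, the history evolves as in the environment without prizes, in which the agent enters at most $T$ passwords. So a prize is won by time $T$ with probability at most $T/M^k$, and the expected total of the prizes is at most $\rho T^2/M^k\le\rho$. Hence, for some $\theta$,
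\[
\EXP[\Reg_T(g)]\ge\frac{\rho\kappa T}{2kM}-\rho .
\]
The constants $\rho$, $\kappa$ and $k$ do not depend on $T$, and $2/k<c$. So the right side is at least $T^{1-c}$ for all sufficiently large $T$. \qed

\end{document}
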